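# A Sharp Preview Threshold for Safe Tracking of the Stefan Problem with Second-Order Moving Boundary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The series feedforward of Koga and Krstic reproduces a safe reference of the Stefan problem with second-order moving boundary dynamics without looking ahead, but it needs the reference exactly. This paper determines how far that requirement can be relaxed. We consider a finite horizon and safe references that start from the plant's state and have boundary inputs in a fixed interval. The controller sees the reference with uniform error $\eta$ and preview $h$. As $\eta\to0$, the least worst-case interface error over all safe controllers changes regime at
$$h^*=\frac{\bar s^{\,2}}{\pi\alpha\log(1/\eta)},$$
where $\bar s$ is the largest reference depth and $\alpha$ is the diffusivity. For $h=\kappa h^*$ with $\kappa>1$, the error is at most a positive power of $\eta$. For $\kappa<1$, it has exact order $1/\log(1/\eta)$ if the reference inputs may vanish, and equals $\exp(-(\log(1/\eta))^{1/3+o(1)})$ if they stay away from zero. Safety causes this obstruction: for a plant initially at rest, an unconstrained controller achieves error at most $3\eta$ with no preview.

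## I. INTRODUCTION

The Stefan problem describes melting by a heat equation on a domain whose boundary moves in response to the heat flux reaching it. The one-phase model is valid only while the liquid stays at or above the melting temperature. Backstepping controllers that respect this constraint were developed for the classical model in [2] and for an interface with inertia in [3].

Trajectory tracking commonly starts from the series solution of the inverse Stefan problem [4]. Koga and Krstic [1] combined this series with energy shaping and obtained safe exponential tracking for the second-order model. Their feedforward uses all derivatives of the reference at the current time, and no future values. They assume that the reference is Gevrey and that the resulting temperature is safe. An arbitrarily small uniform perturbation can destroy either property. The reference simulated in [1] itself misses the second by a small amount (Section V).

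Related work mostly treats exactly known targets. Local controllability of the classical Stefan problem to trajectories, with nonnegative controls, is proved in [5]. For the heat equation, [6] characterizes the exactly trackable outputs, [7] bounds the cost of approximate tracking with signed controls, and [8] shows that positivity forces a minimal control time.

Inexact data are central to the sideways heat equation. Conditional Hölder estimates are known there [9], and sequential algorithms use future measurements for stability [10]. In linear control, the benefit of preview is quantified in [11]. To our knowledge, none of these works determines the preview needed under a safety constraint, or the error incurred without it.

This paper answers both questions for the nonlinear model of [1]. The setting is a finite horizon, matching initial states, references with inputs in a fixed interval, and reference error $\eta\to0$. We find the preview threshold with its sharp constant. Below it, no safe controller has an error bounded by a positive power of $\eta$. In particular, no truncation, filtering, added feedback or safety filter can give the design of [1] such a bound on this class without preview.

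The proofs use heat potentials [12], the Poisson inequality [13], and cutoffs built by repeated convolution [14]. Poisson-type formulas are an established source of lower bounds in control [11], [15].

## II. PROBLEM STATEMENT

### A. Model and Safety Constraint

On a horizon $[0,t_f]$, consider
$$
\begin{aligned}
&T_t=\alpha T_{xx},\quad 0<x<s(t),\qquad -kT_x(0,t)=q_{\rm c}(t),\\
&T(s(t),t)=T_{\rm m},\qquad \varepsilon\ddot s+\dot s=-\beta T_x(s(t),t),
\end{aligned}\tag{1}
$$
with $\alpha,k,\beta,\varepsilon>0$ and initial data $T(\cdot,0)=T_0$, $s(0)=s_0$, $\dot s(0)=v_0$.

**Assumption 1.** $s_0>0$, $v_0\ge0$, $T_0\in C^1[0,s_0]$, $T_0\ge T_{\rm m}$, and $T_0(s_0)=T_{\rm m}$.

The plant is *at rest* if $T_0\equiv T_{\rm m}$ and $v_0=0$. We treat two notions of safety together. Each has the form $g\ge0$ for a boundary input $g$.

- **Case T:** $g=T(0,\cdot)-T_{\rm m}$. By the maximum principle, $g\ge0$ is equivalent to the constraint $T\ge T_{\rm m}$ of [1]. Cooling is allowed, and $q_{\rm c}$ is recovered causally from (1).
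- **Case Q:** $g=q_{\rm c}$. This is the heating-only condition through which [1] enforces the constraint.

Inputs are bounded and piecewise continuous, and are extended by zero outside $[0,t_f]$. The inputs we design are piecewise $C^1$. In Case T, their fluxes can have integrable singularities at jumps and at $t=0$.

In the proofs we replace $(t,\varepsilon)$ by $(\alpha t,\alpha\varepsilon)$, set $u=\beta(T-T_{\rm m})/\alpha$, and rescale $g$. Then
$$u_t=u_{xx},\qquad u(s,t)=0,\qquad J:=\varepsilon\ddot s+\dot s=-u_x(s,t),\tag{2}$$
with $g=u(0,\cdot)$ in Case T and $g=-u_x(0,\cdot)$ in Case Q.

Write $\|f\|_t=\sup_{[0,t]}|f|$, $\|f\|=\|f\|_{t_f}$, and $\hat f(p)=\int_{\mathbb R}f(t)e^{-pt}dt$. Positive constants $c,C$ may change between lines and never depend on $\eta$. A function is called *Gevrey* if $|f^{(n)}|\le C_f^{n+1}n!^{3/2}$ for some $C_f$ and all $n$. This class contains cutoff functions.

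Let $\Gamma(x,t)=(4\pi t)^{-1/2}e^{-x^2/4t}$. For $x>0$, the function $G^x(t)=-2\Gamma_x(x,t)1_{t>0}$ is a probability density with transform $e^{-x\sqrt p}$. In a half-line, an input $f$ produces at depth $x$ the flux
$$W[f](x,\cdot)=-\partial_x(G^x*f)\ \ \text{(Case T)},\qquad W[f](x,\cdot)=G^x*f\ \ \text{(Case Q)}.$$
Fourier inversion gives
$$|W[f](x,t)|+|G^x*f(t)|\le\int_{\mathbb R}(1+|\xi|)e^{-x\sqrt{|\xi|/2}}\,|\hat f(i\xi)|\,d\xi.\tag{3}$$

We also use Green's identity. Let $\psi(y,\tau)$ solve $\psi_\tau+\psi_{yy}=0$. In Case T, require $\psi(0,\cdot)=0$ and put $\rho=\psi_y(0,\cdot)$. In Case Q, require $\psi_y(0,\cdot)=0$ and put $\rho=\psi(0,\cdot)$. Every solution of (2) satisfies
$$\Big[\int_0^{s(\tau)}u\psi\,dy\Big]_{\tau=0}^{\tau=t}+\int_0^tJ\,\psi(s(\tau),\tau)\,d\tau=\int_0^tg\rho\,d\tau.\tag{4}$$

**Lemma 1.** Each input $g\ge0$ gives a unique solution on $[0,t_f]$, with $u,J,\dot s\ge0$. Denote its interface by $s[g]$. If $0\le g_1,g_2\le M$, then the interfaces $s_i=s[g_i]$ are bounded in $C^2$ by a constant $C_M$, and
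$$\|s_1-s_2\|_t\le C_M\sup_{\tau\le t}\big|W[g_1-g_2](s_1(\tau),\tau)\big|.\tag{5}$$
In particular, $\|s_1-s_2\|\le C_M\|g_1-g_2\|_{L^1}$.

*Proof.* Let $K(x,y,t)=\Gamma(x-y,t)\mp\Gamma(x+y,t)$, with the minus sign in Case T. Put $I(x,t)=\int_0^{s_0}K(x,y,t)u(y,0)dy$. The heat-potential reduction of [12, Ch. 8] makes (2) equivalent to
$$J(t)=2(W[g]-I_x)(s(t),t)+2\int_0^tK_x(s(t),s(\tau),t-\tau)J(\tau)\,d\tau,\tag{6}$$
together with $\dot s=v_0e^{-t/\varepsilon}+\varepsilon^{-1}\int_0^te^{-(t-\tau)/\varepsilon}J\,d\tau$.

For $x\ge s_0/2$, the functions $W[g]$, $W[g]_x$, $I_x$ and $t^{1/2}I_{xx}$ are bounded. The image part of the kernel is smooth. Its singular part is
$$-\frac{\bar v}{4\sqrt{\pi(t-\tau)}}\,e^{-\bar v^2(t-\tau)/4},\qquad \bar v=\frac{s(t)-s(\tau)}{t-\tau}.\tag{7}$$
Thus (6) is a contraction for short times.

The maximum principle gives $u,J\ge0$, and hence $\dot s\ge0$. Identity (4), with $\psi=y$ in Case T and $\psi=1$ in Case Q, bounds $\int J$ and therefore $\dot s$. The weakly singular Gronwall inequality applied to (6) then bounds $J$. This proves global existence and the $C^2$ bound.

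Let $S$ be the supremum in (5). Subtracting the two equations (6) and using (7) gives, for $t'\le t$,
$$|J_1-J_2|(t')\le2S+C\|\dot s_1-\dot s_2\|_{t'}+C\int_0^{t'}\frac{|J_1-J_2|(\tau)}{\sqrt{t'-\tau}}\,d\tau.$$
Since $\|\dot s_1-\dot s_2\|_{t'}\le\varepsilon^{-1}\int_0^{t'}|J_1-J_2|$, the same Gronwall inequality gives (5). The last claim follows from (3). ∎

The next lemma goes from the interface back to the input. It requires no amplitude bound on the second input.

**Lemma 2.** Let $0\le g_1\le M$, $g_2\ge0$, and $\int_0^tJ_2\le M$.

(a) If $b\ge\max_i s_i(t)+\delta$ with $\delta>0$, then $\|G^b*(g_1-g_2)\|_t\le C_{M,\delta}\|s_1-s_2\|_t$.

(b) If $\rho$ is Gevrey and vanishes on $[t,\infty)$, then $\big|\int\rho\,(g_1-g_2)\big|\le C_{M,\rho}\|s_1-s_2\|_t$.

*Proof.* Suppose that $\psi$ in (4) vanishes to infinite order at time $t$, and put $\Psi(\tau)=\psi(s_1(\tau),\tau)$. Subtract the two identities and integrate by parts. The initial data agree, so
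$$\int_0^t\rho\,(g_1-g_2)=\int_0^tJ_2\,[\psi(s_1,\tau)-\psi(s_2,\tau)]+\int_0^t(s_1-s_2)(\varepsilon\ddot\Psi-\dot\Psi).$$
Since $J_2\ge0$, the right side has modulus at most $C_M\|\psi\|_{C^2}\|s_1-s_2\|_t$. The $C^2$ norm is taken over $0\le y\le\max_is_i(t)\le C_M$.

For (a), take $\psi=K(b,y,t-\tau)$ in Case T and $\psi=-K_x(b,y,t-\tau)$ in Case Q. In both cases $\rho(\tau)=G^b(t-\tau)$. Repeat this at every earlier time. For (b), take Tychonoff's series
$$\psi=\sum_{n\ge0}(-1)^n\rho^{(n)}(\tau)\frac{y^{2n+j}}{(2n+j)!},\tag{8}$$
with $j=1$ in Case T and $j=0$ in Case Q. ∎

### B. Safe Tracking of an Inexact Reference

Fix one of the two cases and numbers $0\le g_-<g_+$. Let $\mathcal G$ consist of the piecewise $C^1$ inputs with values in $[g_-,g_+]$. The *references* are the trajectories $s[g]$ with $g\in\mathcal G$, so $g_-$ is their safety margin. Set
$$g_{\rm c}=\tfrac12(g_++g_-),\qquad g_{\rm w}=\tfrac12(g_+-g_-),\qquad\bar s=\sup_{g\in\mathcal G}s[g](t_f).$$

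**Assumption 2.** The material has length $L>\bar s$.

Our designs keep $s<L$ for small $\eta$. The lower bounds do not use this constraint.

A *command* is a continuous function $r$ with $\|r-s[g]\|<\eta$ for some $g\in\mathcal G$. A *controller with preview $h$* assigns an input to every command, so that commands agreeing on $[0,\min(t+h,t_f)]$ receive inputs agreeing on $[0,t]$. It is *safe* if all these inputs are nonnegative.

The controller may be nonlinear, may have unlimited memory and amplitude, and may depend on $\eta$ and all the data. State feedback is included, because the past input determines the state.

**Problem:** Determine, as $\eta\to0$,
$$\mathcal E(\eta,h)=\inf_{\text{safe controllers with preview }h}\ \ \sup_{\text{commands }r}\ \|s-r\|.$$

We measure $\eta$ in a fixed unit of length and write
$$\Lambda=\log(1/\eta),\qquad h^*=\frac{\bar s^{\,2}}{\pi\alpha\Lambda}.$$
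In the normalization (2), $h^*=\bar s^2/(\pi\Lambda)$.

## III. CONTROL DESIGN

### A. Series Feedforward

We first relate the commands to the references of [1], and settle the order of the error when safety is not required.

**Proposition 1.** Suppose that the plant is at rest.

(a) For small $\eta$, a controller with zero preview and no safety requirement achieves $\|s-r\|\le3\eta$ for every command.

(b) Every command is at distance less than $\eta$ from a nondecreasing Gevrey trajectory on $[0,t_f]$ whose series in [1] converges for all $x$ and gives a safe solution starting at rest.

*Proof.* For a Gevrey function $s>0$, put $J=\varepsilon\ddot s+\dot s$. Consider the classical solution of the sideways Cauchy problem (cf. [16]),
$$u(x,t)=\sum_{n\ge0}\frac{\partial_t^n\big[J(t)(s(t)-x)^{2n+1}\big]}{(2n+1)!}.\tag{9}$$
The norm $|f|_R=\sum_n\|f^{(n)}\|R^n/n!^{3/2}$ is submultiplicative, and is finite on $s$ and $J$ for small $R$. The $n$th term of (9) is bounded by
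$$\frac{n!^{3/2}R^{-n}\,|J|_R\,|s-x|_R^{2n+1}}{(2n+1)!}.$$
The series and its derivatives therefore converge locally uniformly for complex $x$. Termwise differentiation verifies (2). The Taylor expansion of $u$ about $x=s(t)$ is the series of [1].

(a) We smooth the command causally, as in [7]. Extend $r$ by $s_0$, and let $s$ be its convolution with a Gevrey probability density compactly supported in $(0,\eta^2)$. Then (9) starts at rest and depends causally on $r$. The references are uniformly Lipschitz, so $\|s-r\|\le2\eta+C\eta^2$.

(b) By the $L^1$ continuity in Lemma 1, there is a Gevrey $g$, compactly supported in $(0,t_f)$, with $0\le g\le g_+$ and $\|s[g]-r\|<\eta$. We show that $s[g]$ is Gevrey by the parameter argument of [17].

Here $I=0$. Equation (6) is analytic in $(J,g)\in C[0,t_f]^2$ near the solution. Indeed, (7) is entire in $\bar v$, and the other kernels are bounded and holomorphic for $s$ near a compact subset of $(0,\infty)$. The derivative of the equation in $J$ is the identity minus a weakly singular Volterra operator, so it is invertible. By the implicit function theorem, $g\mapsto J$ is analytic.

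The plant is at rest and $g$ vanishes near zero. Hence this map sends $g(\cdot+\tau)$ to $J(\cdot+\tau)$ for small $|\tau|$, where the solution is continued past $t_f$. Analytic maps send Gevrey curves to Gevrey curves. Thus $J$ and $s[g]$ are Gevrey.

Now (9) gives a solution with the same interface and initial data. By (4) with the test functions (8), its input is $g$. It is therefore the safe solution generated by $g$. ∎

The Gevrey constants in (b) depend on the command. We claim no lower bound for a smaller class of references with prescribed Gevrey constants.

### B. Safe Control with Preview

We use the Poisson inequality [13, Ch. III]. If $\Phi$ is bounded and continuous on $\operatorname{Re}p\ge0$ and holomorphic inside, then
$$\log|\Phi(p)|\le\mathcal P[\log|\Phi(i\,\cdot)|](p),\qquad\mathcal P[f](p)=\frac{\operatorname{Re}p}{\pi}\int_{\mathbb R}\frac{f(\xi)\,d\xi}{|p-i\xi|^2}.\tag{10}$$
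Recall that $\mathcal P[\sqrt{|\xi|/2}\,]=\operatorname{Re}\sqrt p$. For $b>0$ and $0\le v<1$, define
$$U_b=\mathcal P\big[(b\sqrt{|\xi|/2}-\Lambda)_+\big],\qquad A(v)=\int_1^\infty\frac{z^2\,dz}{z^4-v^4}.$$
The function $A$ is continuous and increasing, with $A(0)=1$. The constant $1/\pi$ in $h^*$ comes from the following computation.

**Lemma 3.** If $\operatorname{Re}p>0$ and $|\operatorname{Im}p|\le2v^2\Lambda^2/b^2$, then
$$U_b(p)\le\frac{A(v)b^2}{\pi\Lambda}\operatorname{Re}p.$$
For fixed $P$ with $\operatorname{Re}P>0$, we have $U_b(\Lambda P)\to b^2\operatorname{Re}P/\pi$ as $\eta\to0$.

*Proof.* Since $A$ increases, we may assume $|\operatorname{Im}p|=2v^2\Lambda^2/b^2$. Use $|p-i\xi|\ge|\operatorname{Im}p-\xi|$ and substitute $\xi=\pm2\Lambda^2z^2/b^2$. This gives
$$\frac{U_b(p)}{\operatorname{Re}p}\le\frac{b^2}{\pi\Lambda}\int_1^\infty(z-1)\Big[\frac z{(z^2-v^2)^2}+\frac z{(z^2+v^2)^2}\Big]dz.$$
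Integration by parts turns the integral into $A(v)$. For the limit, note that $|\Lambda P-i\xi|^2=\xi^2(1+O(1/\Lambda))$ on the support of the integrand, and repeat the computation with $v=0$. ∎

Fix $0<2\gamma<v<1$, $B\ge s_0/2$ and $\omega>0$. Put
$$w=\frac\omega\Lambda,\qquad\tau_*=\frac{A(v)B^2}{\pi\Lambda},\qquad\Delta=\frac{2\gamma^2\Lambda^2}{B^2},\qquad N=\Big\lfloor\frac{w\Delta}{2e}\Big\rfloor.$$
Let $\chi_0$ be the convolution of $1_{[0,w]}$ with $N$ uniform probability densities on $[-w/N,0]$. The translate $\chi_j=\chi_0(\cdot-jw)$ is nonnegative and supported in $[(j-1)w,(j+1)w]$. Moreover, $\sum_{j\ge0}\chi_j=1$ on $[0,\infty)$.

The next lemma concerns an input difference that has been invisible up to time $t^*$. Each piece of it older than $\tau_*$ has a small effect at all times.

**Lemma 4.** Let $s_0/2\le b\le B$. Suppose that $d$ is supported in $[t^*-t_f,t^*]$, that $|d|\le C_0$, and that $|G^b*d|\le C_0\eta$ on $(-\infty,t^*]$. Let $\chi$ be a translate of $\chi_0$ supported in $(-\infty,t^*-\tau_*]$. Then, for every $\theta<\min\{v-2\gamma,\ \omega\gamma^2/(eB^2)\}$ and small $\eta$,
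$$\Big|\int\chi d\Big|+\int_{\mathbb R}(1+|\xi|)e^{-(1-\gamma)b\sqrt{|\xi|/2}}\,|\widehat{\chi d}(i\xi)|\,d\xi\le C\eta^\theta,\tag{11}$$
uniformly in $b$, $d$ and $\chi$.

*Proof.* Translate time so that $t^*=0$. Split $G^b*d=y_-+y_+$ into its restrictions to negative and positive times. Both parts are integrable, and
$$|\hat y_-(i\xi)|\le C\eta,\qquad|\hat y_+(i\xi)|\le C\big(e^{-b\sqrt{|\xi|/2}}+\eta\big).$$
Set $D(p)=e^{b\sqrt p}\hat y_+(p)$. Applying (10) to $\hat y_+$, and using the bound on $\hat y_-$, we obtain
$$|D(p)|\le Ce^{U_b(p)},\qquad|\hat d(i\xi)-D(i\xi)|\le C\eta\,e^{b\sqrt{|\xi|/2}}.\tag{12}$$

Fix $\xi_0$ with $z:=b\sqrt{|\xi_0|/2}/\Lambda\le v-\gamma$, and put $\Omega=|\xi_0|+\Delta$. Then $b\sqrt{\Omega/2}\le(z+\gamma)\Lambda\le v\Lambda$. Parseval's formula reads
$$\widehat{\chi d}(i\xi_0)=\frac1{2\pi}\int\hat d(i\xi)\phi(i\xi)\,d\xi,\qquad\phi(p)=\int\chi(t)e^{(p-i\xi_0)t}dt.$$
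We have $|\phi(i\xi)|\le w$. For $\operatorname{Re}p\ge0$ and $q:=|p-i\xi_0|\ge\Delta$, the convolution structure of $\chi$ gives
$$|\phi(p)|\le e^{-\tau_*\operatorname{Re}p}\,\frac2q\Big(\frac{2N}{wq}\Big)^N\le2e^{-N}e^{-\tau_*\operatorname{Re}p}\frac{\Delta}{q^2}.\tag{13}$$

The range $|\xi|>\Omega$ therefore contributes $O(e^{-N})$. On $|\xi|\le\Omega$, replacing $\hat d$ by $D$ costs $O(\Lambda\eta^{1-z-\gamma})$, by (12).

Deform the remaining integral of $D\phi$ onto the two half-lines $\pm i\Omega+[0,\infty)$. On and between them, Lemma 3 and (12) give $|D(p)|\le Ce^{\tau_*\operatorname{Re}p}$. By (13), the closing segment contributes nothing in the limit, and each half-line contributes $O(e^{-N})$. Hence
$$|\widehat{\chi d}(i\xi_0)|\le C\big(\Lambda\eta^{1-z-\gamma}+e^{-N}\big).$$

For $z>v-\gamma$, use $|\widehat{\chi d}|\le C$. The exponential weight in (11) equals $\eta^{(1-\gamma)z}$. The left side of (11) is thus at most $C\Lambda^4(\eta^{v-2\gamma}+e^{-N})$, which proves the claim. ∎

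For $\kappa>1$, define
$$\theta_0(\kappa)=\sup_{0<2\gamma<v<1}\min\Big\{v-2\gamma,\ \frac{\gamma^2(\kappa-A(v))}{2\pi e}\Big\}.$$
Since $A(0)=1$, this number is positive. It tends to $1$ as $\kappa\to\infty$.

**Proposition 2.** Let $\kappa>1$ and $0<\theta<\theta_0(\kappa)$. For small $\eta$, there is a controller with preview $h=\kappa h^*$ whose inputs lie in $\mathcal G$ and which achieves $\|s-r\|\le\eta^\theta$ for every command.

*Proof.* Take $\theta<\theta'<\theta_0(\kappa)$, and choose $v,\gamma$ for which the minimum above exceeds $\theta'$. Put
$$B=\bar s+\delta,\qquad\omega=\frac{\kappa\bar s^2-A(v)B^2}{2\pi}.$$
Choose $0<\delta\le\gamma s_0/2$ so small that Lemma 4 applies with exponent $\theta'$. Then $h=2w+\tau_*$.

Fix a sequence that is $L^1$-dense in $\mathcal G$, and let $\sigma_j=(j-1)w+h$. Let $g_j$ be the first member of the sequence with
$$\|s[g_j]-r\|_{\min(\sigma_j,t_f)}<\eta.$$
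Such a member exists by Lemma 1. The control law is
$$g(t)=\sum_{j\ge0}\chi_j(t)\,g_j(t).\tag{14}$$
It has preview $h$, because $\chi_j(t)\ne0$ implies $\sigma_j\le t+h$. It is a pointwise convex combination, so $g\in\mathcal G$.

All indices with $\sigma_j\ge t_f$ select the same input $g_*$. Write $s_*=s[g_*]$. Then
$$g-g_*=\sum_{\sigma_j<t_f}\chi_jd_j,\qquad d_j=(g_j-g_*)1_{[0,\sigma_j]}.$$
Put $b_j=s_*(\sigma_j)+\delta$. Since $\|s[g_j]-s_*\|_{\sigma_j}<2\eta$, Lemma 2(a) gives $|G^{b_j}*d_j|\le C\eta$ up to time $\sigma_j$. So Lemma 4 applies to $\chi_jd_j$.

The flux $W[\chi_jd_j]$ vanishes before time $(j-1)w$. At later times $t\in[0,t_f]$,
$$s_*(t)\ge s_*(\sigma_j)-Ch\ge b_j-2\delta\ge(1-\gamma)b_j.$$
By (3) and (11), $|W[\chi_jd_j](s_*(t),t)|\le C\eta^{\theta'}$. There are $O(\Lambda)$ terms, so (5) yields
$$\|s[g]-r\|\le C\Lambda\eta^{\theta'}+\eta\le\eta^\theta.\qquad∎$$

### C. Safe Control without Preview

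**Proposition 3.** For small $\eta$, $\mathcal E(\eta,0)\le C/\Lambda$. If $g_->0$, then $\mathcal E(\eta,0)\le\exp(-c\Lambda^{1/3})$.

*Proof.* Let $\tilde g$ be the input (14) for $\kappa=2$, and put $f=(\tilde g-g_{\rm c})1_{[0,t_f]}$. For delays $\tau_i\ge2h^*$, the law
$$g(t)=g_{\rm c}+\sum_ic_if(t-\tau_i)$$
has zero preview. For fixed $x\ge s_0$, let $Y=W[f](x,\cdot)$. On $[0,t_f]$,
$$W[g-\tilde g](x,t)=\sum_ic_iY(t-\tau_i)-Y(t).\tag{15}$$
Inserting $|\xi|^n$ in (3) gives $|Y^{(n)}|\le C_1^{n+1}n!^2$ on $\mathbb R$, uniformly in $x\ge s_0$.

First take the single delay $2h^*$ with weight $1$. Then $g\in\mathcal G$ and (15) is $O(1/\Lambda)$. Lemma 1 and Proposition 2 give the first bound.

Now let $g_->0$. Set $n=\lfloor c_0\Lambda^{1/3}\rfloor$ and $H=1/(eC_1(n+1))$. Let $\tau_0,\dots,\tau_n$ be the extremal points of the Chebyshev polynomial of degree $n$ on $[2h^*,H]$. Let the weights be the values at zero of the associated Lagrange basis polynomials. Their signs alternate, so interpolating the Chebyshev polynomial gives
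$$\sum_i|c_i|=\cosh\big(2n\operatorname{artanh}\sqrt{2h^*/H}\big)\le\cosh(Cc_0^{3/2}).$$
Choose the constant $c_0$ in the definition of $n$ so small that this is at most $g_{\rm c}/g_{\rm w}$, which exceeds $1$. Then $0\le g\le2g_{\rm c}$, so the controller is safe.

The weights reproduce polynomials of degree $n$. By Taylor's formula, (15) has modulus at most
$$CH^{n+1}C_1^{n+2}(n+1)!\le Ce^{-n}.$$
Lemma 1 and Proposition 2 give the second bound. ∎

## IV. OPTIMALITY ANALYSIS

The main result shows that the preview in Proposition 2 cannot be reduced, and that Proposition 3 describes what is achievable with less.

**Theorem 1.** Let Assumptions 1 and 2 hold, in either Case T or Case Q. Let $h=\kappa h^*$ with $\kappa\ge0$ fixed. The following bounds hold for all sufficiently small $\eta$.

(i) If $\kappa>1$ and $0<\theta<\theta_0(\kappa)$, then
$$\eta\le\mathcal E(\eta,h)\le\eta^\theta.$$

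(ii) If $\kappa<1$ and $g_-=0$, then
$$c/\Lambda\le\mathcal E(\eta,h)\le C/\Lambda.$$

(iii) If $\kappa<1$ and $g_->0$, then, for each fixed $\lambda>0$,
$$\exp(-\Lambda^{1/3+\lambda})\le\mathcal E(\eta,h)\le\exp(-c\Lambda^{1/3}).$$

Since $\theta_0(\kappa)\to1$, any fixed preview $h>0$ gives $\mathcal E(\eta,h)=\eta^{1-o(1)}$. The threshold depends on $\varepsilon$, $\beta$ and the input interval only through $\bar s$. We do not decide the case $\kappa=1$, and we do not claim that $\theta_0(\kappa)$ is optimal.

The upper bounds are Propositions 2 and 3. The lower bound in (i) follows by adding a constant to a reference and evaluating the error at $t=0$. The rest of this section proves the lower bounds in (ii) and (iii).

### A. Hidden Inputs

A unit step in the input keeps $G^a*g$ below $\eta$ for a time asymptotic to $a^2/(4\Lambda)$. The next lemma shows that inputs of the same amplitude can conceal an integral larger by any factor below $4/\pi$.

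**Lemma 5.** Fix $a,\ell,c_*>0$ and $0<m<a^2/\pi$. For small $\eta$, there is $d\in C_c^\infty(-\ell,0)$ with
$$|d|\le1,\qquad\int d>\frac m\Lambda,\qquad|G^a*d|<c_*\eta\ \text{ on }(-\infty,0].$$

*Proof.* Suppose that this fails along a sequence $\eta\to0$. The pairs $(G^a*d,\int d)$, with $d\in C_c^\infty(-\ell,0)$ and $|d|\le1$, form a convex subset of $C[-\ell,0]\times\mathbb R$. This subset misses the open convex set
$$\{(y,z):\ \sup|y|<c_*\eta,\ z>m/\Lambda\}.$$
Separate the two sets by the Hahn–Banach theorem. Testing with $d=0$ shows that the coefficient of the scalar coordinate is nonzero. After normalizing that coefficient and reflecting time, we obtain a signed measure $\nu$ on $[0,\ell]$ such that $\varphi=G^a*\nu$ satisfies
$$\int_0^\ell|1-\varphi|+c_*\eta\,\|\nu\|_{\rm TV}\le\frac m\Lambda.\tag{16}$$

Put $\Phi(p)=\Lambda\hat\varphi(p+\Lambda/\ell)$. Since $\|\varphi\|_{L^1}\le\|\nu\|_{\rm TV}$, splitting the integral at $\ell$ gives, for $\operatorname{Re}p\ge0$,
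$$|\Phi(p)|\le\Lambda\int_0^\infty e^{-\Lambda t/\ell}|\varphi|\,dt\le\ell+m+\frac m{c_*}.\tag{17}$$
We also have
$$|\Phi(i\xi)|\le\Lambda\|\nu\|_{\rm TV}\,e^{-a\sqrt{|\xi|/2}}\le Ce^{\Lambda-a\sqrt{|\xi|/2}}.$$
These two bounds and (10) imply $|\Phi|\le Ce^{-U_a}$.

By (17), the measures $e^{-z/\ell}\varphi(z/\Lambda)\,dz$ on $[0,\infty)$ have bounded total variation. Their Laplace transforms are $\Phi(\Lambda P)$. Pass to a weak-* convergent subsequence. By Lemma 3, the transform of the limit is bounded by $Ce^{-a^2\operatorname{Re}P/\pi}$ for $\operatorname{Re}P>0$. By the Paley–Wiener theorem, the limit is supported in $[a^2/\pi,\infty)$.

Choose $\zeta\in C_c(0,a^2/\pi)$ with $0\le\zeta\le1$ and $\int\zeta>m$. Then (16) gives
$$m\ge\int\zeta(z)\big(1-\varphi(z/\Lambda)\big)dz\longrightarrow\int\zeta>m,$$
a contradiction. ∎

### B. Indistinguishable Commands

Let $\kappa<1$ and write $h=m_0/\Lambda$, where $m_0=\kappa\bar s^2/\pi$. Choose $a\in(s_0/2,\bar s)$ and $m$ with $m_0<m<a^2/\pi$.

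By the definition of $\bar s$, there are $g_0\in\mathcal G$ and $t_0<t_f$ with $s[g_0](t_0)>a$. Redefine $g_0=g_{\rm c}$ after $t_0$. Put $\ell=(t_f-t_0)/5$ and $t_i=t_0+i\ell$, and take $\eta$ so small that $h<\ell$.

With $d$ from Lemma 5, define for each $t\in[t_1,t_2]$
$$g_t(\tau)=\begin{cases}g_0(\tau)-g_{\rm w}\,d(\tau-t-h),&\tau\le t+h,\\ g_-,&\tau>t+h.\end{cases}$$
These inputs belong to $\mathcal G$ and agree with $g_0$ up to $t_0$.

After $t_0$, the depth $x=s[g_0](\tau)$ exceeds $a$ by a fixed amount. Using $G^x=G^{x-a}*G^a$ in (5), we find
$$\|s[g_t]-s[g_0]\|_{t+h}\le Cc_*\eta,$$
with $C$ independent of $c_*$. Fix $c_*$ so that the right side is at most $\eta/2$. There is then a command $r_t$, within $\eta/2$ of $s[g_t]$, that equals $r_0:=s[g_0]$ on $[0,t+h]$.

Consider any safe controller with preview $h$, and let $\mu$ be its worst-case error plus $\eta$. We may assume $\mu\le1$. Let $\tilde g_0$ and $\tilde g_t$ be its responses to $r_0$ and $r_t$. Then
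$$\tilde g_t=\tilde g_0\ \text{on }[0,t],\qquad\|s[\tilde g_0]-s[g_0]\|\le\mu,\qquad\|s[\tilde g_t]-s[g_t]\|\le\mu.\tag{18}$$

Each controlled interface satisfies $s\le\bar s+1$. Since $J\ge0$, it also satisfies $\dot s(\tau)\ge\dot s(t_4)e^{-(\tau-t_4)/\varepsilon}$ for $\tau\ge t_4$. Integrating over $[t_4,t_f]$ bounds $\dot s(t_4)$, and hence $\int_0^{t_4}J$. Lemma 2 therefore applies up to $t_4$, with constants independent of the controller.

Finally, fix a Gevrey function $0\le\rho_1\le1$ that equals $1$ on $[0,t_3]$ and vanishes after $t_4$.

### C. References without a Margin

Let $g_-=0$, so that $g_{\rm w}=g_{\rm c}$ and $g_t$ vanishes after $t+h$. Safety prevents the controller from taking back input that it has already supplied. By (18), the inequality $\tilde g_t\ge0$, and Lemma 2(b),
$$\int_0^t\tilde g_0\le\int\rho_1\tilde g_t\le\int\rho_1g_t+C\mu=\int_0^tg_0+g_{\rm c}\Big(h-\int d\Big)+C\mu.$$
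Thus the response to the single command $r_0$ satisfies
$$\int_0^t(g_0-\tilde g_0)\ge\frac{g_{\rm c}(m-m_0)}\Lambda-C\mu\qquad\text{for all }t\in[t_1,t_2].\tag{19}$$

Let $\rho_2$ be a nonincreasing Gevrey function that equals $1$ before $t_1$ and $0$ after $t_2$. Integrate (19) against the probability density $-\dot\rho_2$, and apply Lemma 2(b) again:
$$\frac{g_{\rm c}(m-m_0)}\Lambda-C\mu\le\int\rho_2\,(g_0-\tilde g_0)\le C\mu.$$
Hence $\mu\ge c/\Lambda$. Since $\eta=o(1/\Lambda)$, this proves (ii).

### D. References with a Margin

It suffices to treat $0<\lambda<1/6$. Put $n=\Lambda^{1/3+\lambda}$, and suppose that safe controllers achieve $\mu\le e^{-n}$ along a sequence $\eta\to0$. Take $t=t_1$ and define
$$f_1=g_{\rm w}^{-1}\big[(g_0-\tilde g_0)-(g_t-\tilde g_t)\big]1_{[0,t_3]}.$$
Move the time origin to $t_1+h$, and let $b=\bar s+2$. By (18) and Lemma 2,
$$f_1=d\ \text{on }(-\infty,-h],\qquad\|f_1\|_{L^1}\le C,\qquad|G^b*f_1|\le Ce^{-n}\ \text{on }(-\infty,\ell].$$
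The $L^1$ bound uses the test function $\rho_1$ and the nonnegativity of the inputs.

*Step 1: Removing the old part of $d$.* Use Lemma 4 at depth $a$, with $B=a$, $v=1/2$, $\gamma=1/8$ and $\omega=1$. Let
$$\chi=\sum_{j\ge1}\chi_0(\cdot+\tau_*+jw).$$
Then $0\le\chi\le1$, and $\chi=1$ on $(-\infty,-M/\Lambda]$, where $M=A(1/2)a^2/\pi+1>m$. Only $O(\Lambda)$ terms meet the support of $d$. Hence, for some $\theta_1>0$,
$$\Big|\int\chi d\Big|+\sup_{\mathbb R}|G^b*(\chi d)|\le\eta^{\theta_1}.$$
The function $f=f_1-\chi d$ is supported in $[-M/\Lambda,\infty)$ and satisfies
$$\|f\|_{L^1}\le C,\qquad|G^b*f|\le Ce^{-n}\ \text{on }(-\infty,\ell].\tag{20}$$

Choose $m_1\in(m_0,m)$ and $\zeta\in C_c^\infty(-\infty,-m_0)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-M,-m_1]$. Before time $-h$ we have $f=(1-\chi)d$. Since $|d|\le1$, it follows that
$$\int f(\tau)\zeta(\Lambda\tau)\,d\tau\ge\int(1-\chi)d-\frac{m_1}\Lambda\ge\frac{m-m_1}\Lambda-\eta^{\theta_1}.\tag{21}$$

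*Step 2: Propagation of smallness.* The function $F(p)=e^{-Mp/\Lambda}\hat f(p)$ is bounded by $C$ on $\operatorname{Re}p\ge0$. On the line $\operatorname{Re}p=n/\ell$, split the transform of $G^b*f$ at time $\ell$. By (20), this gives $|e^{-b\sqrt p}F(p)|\le Ce^{-n}$. Consequently,
$$|F|\le Ce^{-n/2}\quad\text{on the segment }\operatorname{Re}p=n/\ell,\ \ |\operatorname{Im}p|\le n^2/(8b^2).$$

Let $p=\Lambda(1+iy)$ with $|y|\le\Lambda^\lambda$. Since $n^2\le\Lambda$, the Poisson kernel at $p$ for the half-plane $\operatorname{Re}p>n/\ell$ gives this segment mass at least $cn^2\Lambda^{-1-2\lambda}$. By (10),
$$|F(\Lambda(1+iy))|\le C\exp(-cn^3\Lambda^{-1-2\lambda})=C\exp(-c\Lambda^\lambda).$$

Write $e^z\zeta(z)=\int Z(y)e^{-iyz}dy$, where $Z$ is a fixed Schwartz function. Then
$$\Big|\int f(\tau)\zeta(\Lambda\tau)\,d\tau\Big|\le e^M\int|Z(y)|\,|F(\Lambda(1+iy))|\,dy=o(1/\Lambda).$$
Here we used the preceding estimate for $|y|\le\Lambda^\lambda$ and the rapid decay of $Z$ elsewhere. This contradicts (21).

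Thus $\mathcal E(\eta,h)\ge\exp(-\Lambda^{1/3+\lambda})-\eta$ for small $\eta$. Since $\lambda$ is arbitrary, (iii) follows, and Theorem 1 is proved. ∎

## V. EXAMPLE

The reference simulated in [1] shows how easily exact safety is lost. Its velocity is
$$\dot s_{\rm r}=A_0(1+\cos\omega_0t)e^{-\delta_1t}+v_{\min}e^{-\delta_2t}.$$
In SI units, the parameters are $\varepsilon=10$, $\omega_0=0.002$, $\delta_1=4\times10^{-4}$, $\delta_2=4\times10^{-3}$, $v_{\min}=7\times10^{-7}$ and $A_0\approx1.53\times10^{-5}$. Direct differentiation gives
$$\varepsilon\ddot s_{\rm r}+\dot s_{\rm r}=A_0e^{-\delta_1t}\big[(1-\varepsilon\delta_1)(1+\cos\omega_0t)-\varepsilon\omega_0\sin\omega_0t\big]+v_{\min}(1-\varepsilon\delta_2)e^{-\delta_2t}.$$

In every period, the bracket reaches the value
$$(1-\varepsilon\delta_1)-\sqrt{(1-\varepsilon\delta_1)^2+\varepsilon^2\omega_0^2}<0.$$
Since $\delta_2>\delta_1$, the whole expression is negative at all sufficiently late minima. Near $t=78$ min it is about $-4.7\times10^{-10}$ m/s. At such times the reference temperature lies below $T_{\rm m}$ just behind the interface, so Assumption 5 of [1] fails. The defect is tiny, but by Lemma 1 no safe input reproduces this reference exactly.

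For a sense of scale, take zinc with $\alpha\approx4.5\times10^{-5}$ m²/s and $\bar s=0.15$ m, and measure $\eta$ in units of $\bar s$. Then $h^*\approx159\,\mathrm{s}/\Lambda$, which is about 17 s for $\eta=10^{-4}$ and 9 s for $\eta=10^{-8}$. These figures evaluate the asymptotic formula and are not certified thresholds at those values of $\eta$.

## REFERENCES

[1] S. Koga and M. Krstic, "Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics," arXiv:2605.25084, 2026.

[2] S. Koga, M. Diagne, and M. Krstic, "Control and state estimation of the one-phase Stefan problem via backstepping design," *IEEE Trans. Autom. Control*, vol. 64, no. 2, 2019.

[3] S. Koga and M. Krstic, "Safe stabilization of the Stefan problem with a high-order moving boundary dynamics by PDE backstepping," *IEEE CDC*, 2025; arXiv:2510.06571.

[4] W. B. Dunbar, N. Petit, P. Rouchon, and P. Martin, "Motion planning for a nonlinear Stefan problem," *ESAIM Control Optim. Calc. Var.*, vol. 9, 2003.

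[5] J. A. Bárcena-Petisco, E. Fernández-Cara, and D. A. Souza, "Exact controllability to the trajectories of the one-phase Stefan problem," arXiv:2204.04750.

[6] L. Davron and P. Lissy, "Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2," arXiv:2511.07326.

[7] J. A. Bárcena-Petisco and E. Zuazua, "Tracking controllability for the heat equation," arXiv:2310.00314.

[8] J. Lohéac, E. Trélat, and E. Zuazua, "Minimal controllability time for the heat equation under unilateral state or control constraints," *Math. Models Methods Appl. Sci.*, vol. 27, 2017.

[9] D. N. Hào and H.-J. Reinhardt, "On a sideways parabolic equation," *Inverse Problems*, vol. 13, 1997.

[10] J. V. Beck, B. Blackwell, and C. R. St. Clair, *Inverse Heat Conduction: Ill-Posed Problems*. Wiley, 1985.

[11] R. H. Middleton, J. Chen, and J. S. Freudenberg, "Tracking sensitivity and achievable $H_\infty$ performance in preview control," *Automatica*, vol. 40, 2004.

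[12] A. Friedman, *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[13] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[14] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[15] J.-M. Coron and S. Guerrero, "Singular optimal control: A linear 1-D parabolic-hyperbolic example," *Asymptotic Analysis*, vol. 44, 2005.

[16] C. D. Hill, "Parabolic equations in one space variable and the non-characteristic Cauchy problem," *Comm. Pure Appl. Math.*, vol. 20, 1967.

[17] S. B. Angenent, "Nonlinear analytic semiflows," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 115, 1990.
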